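# Softmax Policy Mirror Descent with a One-Step Critic: The Exact Worst-Case Asymptotic Loss at Every Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that bootstraps from its own critic can turn a small local error into a large loss. For negative-entropy policy mirror descent (PMD) with a one-step critic, the returned-policy theorem of Sui, Tang and Chen charges $2\gamma H^2\delta$ for critic errors of size $\delta$, where $H=1/(1-\gamma)$, and adds terms for imperfect greediness. We determine the exact worst case for an exact actor with any constant step $\eta$. Over finite discounted MDPs, initializations and error sequences of sup norm at most $\delta$, the supremum of the asymptotic (limsup) loss of the last policy is

$$
2\gamma H\delta+\frac{\gamma^2H}{\eta}\,\Psi(2\eta H\delta),
\qquad
\Psi(u)=\log\frac{e^u-1}{u}+\frac{u}{e^u-1}-1 .
$$

For $\gamma\ge1/2$, this has order $H\delta$ up to $\eta\delta\asymp H^{-2}$, order $\eta H^3\delta^2$ up to $\eta\delta\asymp H^{-1}$, and order $H^2\delta$ beyond. The upper bound comes from an inequality that holds at every round $T$, with a $1/T$ transient and no greediness term or support floor. We also construct a two-block causal softmax decoder of residual width $O(A+\log S)$, for $S$ states and $A$ actions, that runs this loop indefinitely with zero actor and routing error. The decoder uses real arithmetic, balanced transition packets and structured tokens with position counters.

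## 1 Introduction

An in-context controller consumes its own outputs. An error in one value estimate changes the next policy, and that policy determines how the error enters later estimates. A guarantee for such a controller must convert errors made in single calls into the loss of the policy returned at the end.

Sui, Tang and Chen [1] study this conversion for negative-entropy PMD,

$$
\operatorname{PMD}_\eta(\pi,Q)(\cdot\mid s)=\operatorname{softmax}\big(\log\pi(\cdot\mid s)+\eta Q(s,\cdot)\big),\tag{1}
$$

followed by one Bellman evaluation step. The recursion is known as Q-TD-PMD [2, 3]. Their PolicyAttention decoder realizes it approximately for a declared number of rounds. Their returned-policy theorem treats it as perturbed value iteration, so persistent critic errors are multiplied by $2\gamma H^2$ at every step size. We ask *how much the loop actually amplifies critic error, and how this depends on the step size*.

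We answer for an exact actor with a constant step. **First**, one softmax decoder supplies such an actor in real arithmetic, on a structured transcript of unlimited length (Theorem 1). **Second**, the last policy obeys a bound in which critic errors enter through their average and through a correction that is quadratic for small errors (Theorem 2). **Third**, the limit of this bound is the exact worst case over finite MDPs and initializations, for every discount factor, step size and error level (Theorem 3). Theorems 2 and 3 are the main result. Their limit is strictly below $2\gamma H^2\delta$ at every finite step, and is smaller by a factor of order $H$ when $\eta\delta\lesssim H^{-2}$.

## 2 Related Work

Quadratic horizon dependence is tight for approximate value iteration [4]. Geist et al. [2] obtain the same dependence for mirror descent schemes, for the loss averaged over iterations. Liu, Li and Wei [3] prove an $O(1/T)$ last-iterate rate for constant-step TD-PMD without errors; their inexact analysis builds on adaptive steps. Momentum value iteration [5] is the infinite-step limit of our recursion.

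The closest analysis is that of Vieillard et al. [6]. They obtain error averaging and linear horizon dependence when the KL penalty is also subtracted inside the critic, and they note that their analysis does not cover the unregularized critic considered here. Our Lemma 6 adapts their averaging argument. The further step is a sharp bound on the omitted penalty (Lemma 7). It compares the trajectories of consecutive policies through their KL divergence, an idea also used by Moulin and Neu [7].

**Table 1.** Asymptotic loss bounds under arbitrary critic errors of size at most $\delta$.

| Work | Recursion | Policy | Bound |
|---|---|---|---|
| Geist et al. [2] | mirror descent | average loss | $O(H^2\delta)$ |
| Vieillard et al. [5] | infinite-step limit | last | $O(H^2\delta)$ |
| Vieillard et al. [6] | KL-penalized critic | last | $2H\delta$ |
| Sui et al. [1] | any actor, one-step critic | last | $2\gamma H^2\delta$ + greediness terms |
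| This paper | exact constant-step PMD, one-step critic | last | exact worst case (5) |

Work on sample complexity exploits the stochastic structure of the errors [8, 9, 10]. Our main theorems allow biased and adversarial errors.

Attention constructions exist for softmax TD [11], actor–critic updates with linear attention [12], and soft Q-learning with a task-specific mask [13]. Hard selection is usually approximated by lowering the softmax temperature [14]. Exact softmax realizations of other computations appear in [15, 16]. We cancel leakage by Richardson extrapolation across heads. Subtracting attention maps to cancel noise is also the idea of the Differential Transformer [17].

## 3 Exact causal softmax realization

Consider a finite MDP with $S$ states, $A$ actions, transition kernel $P$, rewards $|r|\le R_{\max}$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. All norms are sup norms. We write $x=(s,a)$ and

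$$
\langle\pi,Q\rangle(s)=\sum_a\pi(a\mid s)Q(s,a),\qquad \mathcal F^\pi Q=r+\gamma P\langle\pi,Q\rangle .
$$

From a full-support policy $\pi_0$ and a table $Q_0$, the loop with step $\eta>0$ is

$$
\pi_{k+1}=\operatorname{PMD}_\eta(\pi_k,Q_k),\qquad
Q_{k+1}=\mathcal F^{\pi_{k+1}}Q_k+e_k,\qquad \delta_k=\|e_k\|.\tag{2}
$$

Thus $\delta_k$ is the critic residual of [1], and the actor residual is zero.

A *balanced packet* for round $k$ has $m_k\ge1$ tuples $(x,r(x),x'_i)$ for each pair $x$. It defines the backup

$$
Q_{k+1}(x)=\frac1{m_k}\sum_{i=1}^{m_k}\big(r(x)+\gamma Q_k(x_i')\big).\tag{3}
$$

The packet is *fresh* if, given the past, the successors $x'=(s',a')$ are drawn independently with $s'\sim P(\cdot\mid x)$ and $a'\sim\pi_{k+1}(\cdot\mid s')$.

**Construction.** The decoder has two residual blocks of causal softmax attention and a linear readout, with no feed-forward or normalization layers. Each round appends memory tokens, actor queries, a packet and critic queries. Nothing is deleted. The outputs of the critic queries are copied into the next memory tokens.

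A softmax head with finite scores always gives some weight to unwanted tokens. We choose the scores so that the softmax denominator equals one and the output is a polynomial of degree $O(\log S)$ in a leakage parameter $p$. A fixed linear combination of heads then evaluates this polynomial at $p=0$. Appendix C specifies the tokens and proves the following statement.

**Theorem 1 (Exact realization without caps).** *For every $S,A,\gamma$ there is a two-block causal softmax decoder, with residual width $O(A+\log S)$ and at most $\lceil\log_2S\rceil+4$ heads per block, with the following property. In real arithmetic, on the transcript of Appendix C, it outputs exactly $\operatorname{PMD}_\eta(\pi_k,Q_k)$ and the backup (3) in every round $k\ge0$. The same weights serve all constant steps $\eta>0$, rewards, tables $Q_0$, full-support policies $\pi_0$ and sequences of balanced packets.*

The decoder of [1] has payload width $6S+6A+14$ and positive routing residuals, and its weights are chosen after caps on the rewards, horizon, step and packet size. Theorem 1 removes these residuals and caps at the cost of more heads and of position counters.

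## 4 Returned-policy control and its exact worst case

Let $\Psi$ be the function in the abstract, with $\Psi(0)=0$. It is the sharp mean-independent bound in Hoeffding's lemma, and it also occurs in the privacy analysis of exponential mechanisms [18]. Appendix A.1 shows that

$$
\log\cosh(u/2)\le\Psi(u)\le\min\{u^2/8,\,u\}.
$$

The initialization enters through $D_0=\max_{s,a}\log(1/\pi_0(a\mid s))$ and $\rho_0=\|(Q_0-\mathcal F^{\pi_0}Q_0)_+\|$.

**Theorem 2 (Returned-policy bound).** *Let $(\pi_k,Q_k)$ follow (2) with arbitrary errors. Let $T\ge1$, and let $B\ge HR_{\max}$ satisfy $\|Q_k\|\le B$ for $k<T$. With $C_0=6B+H\rho_0+D_0/\eta$,*

$$
\|Q^\star-Q^{\pi_T}\|\le\frac{\gamma H}{T}\left[C_0+2\Big\|\sum_{k=0}^{T-2}e_k\Big\|+\frac\gamma\eta\sum_{k=0}^{T-2}\Psi(2\eta H\delta_k)\right].\tag{4}
$$

For $Q_0=0$ and uniform $\pi_0$, we have $C_0\le7B+(\log A)/\eta$. As in [1], the unused residual $e_{T-1}$ is not charged.

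**Theorem 3 (Exact worst case).** *Fix $\gamma\in(0,1)$, $\eta>0$ and $\delta>0$. Take the supremum over finite MDPs, full-support policies $\pi_0$, tables $Q_0$ and error sequences with all $\delta_k\le\delta$. Then the loop (2) satisfies*

$$
\sup\ \limsup_{T\to\infty}\|Q^\star-Q^{\pi_T}\|
=\mathcal L(\eta,\delta):=2\gamma H\delta+\frac{\gamma^2H}{\eta}\Psi(2\eta H\delta).\tag{5}
$$

*The supremum is unchanged if transitions must be deterministic and $|r|\le2H\delta$.*

Appendix A proves the upper bounds, and Appendix B gives the matching construction.

### 4.1 Why the step size sets the amplification

With $u=2\eta H\delta$, formula (5) reads

$$
\mathcal L(\eta,\delta)=2\gamma H\delta\Big(1+\gamma H\,\frac{\Psi(u)}u\Big).
$$

The ratio $\Psi(u)/u$ is nondecreasing, is less than one, and has limits $0$ and $1$. Since $1+\gamma H=H$, the loss runs from $2\gamma H\delta$ as $\eta\to0$ to $2\gamma H^2\delta$ as $\eta\to\infty$. The coefficient in [1] is therefore reached only in the infinite-step limit. For $\gamma\ge1/2$ there are three regimes.

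| Step size | Order of $\mathcal L(\eta,\delta)$ |
|---|---|
| $\eta\delta\le H^{-2}$ | $H\delta$ |
| $H^{-2}\le\eta\delta\le H^{-1}$ | $\eta H^3\delta^2$ |
| $\eta\delta\ge H^{-1}$ | $H^2\delta$ |

The second term of (5) is a selection bias. The policy $\pi_{k+1}$ is chosen using $Q_k$ and then evaluated against the same table. If action values oscillate, it always leans toward those that are currently high. The state then appears more valuable than any of its actions is on average, and this surplus can conceal a real cost of entering the state. Appendix B chains many such states and makes the returned policy pay all of their costs.

### 4.2 Actor residuals and the closed loop

Errors in the actor's logits are covered by the same theorem. Suppose $\pi_{k+1}=\operatorname{softmax}(\log\pi_k+\eta Q_k+\beta_k)$ with $\|\beta_k\|\le\beta$, and suppose $\delta_k\le\delta$. The tables $Q_k+\beta_k/\eta$ then satisfy (2) with residuals at most $\delta+2\beta/\eta$. The asymptotic loss is thus at most $\mathcal L(\eta,\delta+2\beta/\eta)$.

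A small $L_1$ error in the action probabilities does not suffice, as the lock-up example of [1] shows. This is why we use an exact realization. With it, only sampling error remains.

**Corollary 4 (One decoder at all horizons).** *Run the decoder of Theorem 1 from $Q_0=0$ and uniform $\pi_0$, on fresh balanced packets of deterministic sizes $m_k$. For $\alpha\in(0,1)$, put $B=HR_{\max}$, $\sigma_T=\sum_{k=0}^{T-2}1/m_k$ and $\Lambda_T=\log(4SAT(T+1)/\alpha)$. With probability at least $1-\alpha$, for all $T\ge2$,*

$$
\|Q^\star-Q^{\pi_T}\|\le\frac{\gamma H}T\left[7B+\frac{\log A}\eta+2B\sqrt{2\Lambda_T\sigma_T}+\eta H^2B^2\Lambda_T\sigma_T\right].
$$

For $m_k=k+1$ and all other parameters fixed, this is $O(\log^2T/T)$. A single set of weights therefore reaches every accuracy.

## 5 Scope and Boundaries

**First**, our control results need a constant step and an actor that is exact or accurate in its logits. Their transient is $1/T$. The bound of [1] also applies to varying steps and uniformly mixed actors, and it forgets the initial critic geometrically.

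**Second**, Theorem 3 is an asymptotic supremum. Our examples approach it as their state and action sets grow. They use chosen initializations and error schedules that can be exponentially long in the length of the chain. Under a reward cap below $2H\delta$, we claim only the upper bound.

**Third**, Corollary 4 applies a worst-case inequality to random errors, and we do not claim that its sample cost is optimal.

**Fourth**, Theorem 1 uses real arithmetic and unbounded counters. It does not address LayerNorm, finite precision or training.

## 6 Conclusion

For exact constant-step softmax PMD with a one-step critic, the worst-case asymptotic effect of bounded critic errors is given by (5). For $\gamma\ge1/2$, amplification is linear in the horizon precisely when $\eta\delta H^2$ is bounded, and it is quadratic once $\eta\delta H$ reaches order one. A fixed softmax decoder can run this loop exactly in real arithmetic, so the upper bound applies to the policies that the decoder outputs.

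## Appendix A. Complete proof of the returned-policy bound

All divergences between policies are taken statewise. Define

$$
V_k=\langle\pi_{k+1},Q_k\rangle,\qquad \kappa_k=\eta^{-1}D_{\rm KL}(\pi_{k+1}\|\pi_k)\ge0 .
$$

By (1), $\eta^{-1}\log(\pi_{k+1}/\pi_k)-Q_k$ does not depend on the action. Averaging it under $\pi_{k+1}$ identifies its value:

$$
\frac1\eta\log\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}=Q_k(s,a)-V_k(s)+\kappa_k(s).\tag{6}
$$

Averaging (6) under $\pi_k$ gives

$$
\mu_k:=V_k-\langle\pi_k,Q_k\rangle=\kappa_k+\eta^{-1}D_{\rm KL}(\pi_k\|\pi_{k+1}).\tag{7}
$$

### A.1 A sharp change of measure

For $u>0$,

$$
\Psi(u)=\max_{0\le p\le1}\big\{\log(1-p+pe^u)-pu\big\}.\tag{8}
$$

Indeed, the expression is concave in $p$. Its derivative vanishes when $1-p+pe^u=(e^u-1)/u$, a number in $(1,e^u)$. Substituting this value of $p$ gives $\Psi(u)$.

Formula (8) shows that $\Psi(u)<u$. Taking $p=1/2$ gives $\Psi(u)\ge\log\cosh(u/2)$, and Hoeffding's lemma gives $\Psi(u)\le u^2/8$. As a maximum of convex functions vanishing at zero, $\Psi$ is convex, so $\Psi(u)/u$ is nondecreasing. The closed form gives $\Psi(u)/u\to1$ as $u\to\infty$.

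**Lemma 5.** *Let $\mathbb P,\mathbb P'$ be laws on a finite set, let $|\phi|\le\delta$, and let $\lambda>0$. Then*

$$
\mathbb E\phi-\mathbb E'\phi\le\lambda^{-1}\big[D_{\rm KL}(\mathbb P'\|\mathbb P)+\Psi(2\lambda\delta)\big].
$$

*Proof.* We may assume $\delta>0$. Put $X=(\delta-\phi)/(2\delta)\in[0,1]$, $u=2\lambda\delta$ and $p=\mathbb EX$. The Gibbs variational inequality gives

$$
\lambda(\mathbb E\phi-\mathbb E'\phi)=u\mathbb E'X-up\le D_{\rm KL}(\mathbb P'\|\mathbb P)+\log\mathbb Ee^{uX}-up .
$$

By convexity, $\mathbb Ee^{uX}\le1-p+pe^u$. Now apply (8). ∎

### A.2 From policy movement to returned-policy loss

**Lemma 6.** *Under the assumptions of Theorem 2,*

$$
\|Q^\star-Q^{\pi_T}\|\le\frac{\gamma H}T\left[4B+\frac{D_0}\eta+2\Big\|\sum_{k=0}^{T-2}e_k\Big\|+\gamma\Big\|\sum_{k=0}^{T-1}\kappa_k\Big\|\right].
$$

*Proof.* Let bars denote averages over $k=0,\dots,T-1$, and put $W=\bar V-\bar\kappa$. Summing (6) gives

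$$
\bar Q(s,a)-W(s)=\frac1{\eta T}\log\frac{\pi_T(a\mid s)}{\pi_0(a\mid s)} .
$$

The right side is at most $D_0/(\eta T)$ and has nonnegative mean under $\pi_T$. For an optimal policy $\pi^\star$, it follows that

$$
\langle\pi^\star,\bar Q\rangle-\frac{D_0}{\eta T}\le W\le\langle\pi_T,\bar Q\rangle.\tag{9}
$$

Summing $Q_{k+1}=r+\gamma PV_k+e_k$ over $k\le T-2$ gives

$$
\bar Q=r+\gamma PW+\gamma P\bar\kappa+b,\qquad
b=\frac1T\Big(\sum_{k=0}^{T-2}e_k+Q_0-\mathcal F^{\pi_T}Q_{T-1}\Big).
$$

Write $\mathcal T^\pi V=\langle\pi,r+\gamma PV\rangle$. Substituting into (9) and using $\bar\kappa\ge0$, we obtain

$$
\mathcal T^{\pi^\star}W-\|b\|-\frac{D_0}{\eta T}\le W\le\mathcal T^{\pi_T}W+\|b\|+\gamma\|\bar\kappa\| .
$$

Each $\mathcal T^\pi$ is monotone and satisfies $\mathcal T^\pi(V+c)=\mathcal T^\pi V+\gamma c$ for constants $c$. Iterating the two inequalities yields

$$
V^\star-H\Big(\|b\|+\frac{D_0}{\eta T}\Big)\le W\le V^{\pi_T}+H\big(\|b\|+\gamma\|\bar\kappa\|\big).
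$$

Finally, $Q^\star-Q^{\pi_T}=\gamma P(V^\star-V^{\pi_T})\ge0$ and $\|Q_0-\mathcal F^{\pi_T}Q_{T-1}\|\le2B$. ∎

### A.3 Bounding the movement

**Lemma 7.** *Under the assumptions of Theorem 2, every state $s$ satisfies*

$$
\sum_{k=0}^{T-1}\kappa_k(s)\le2B+H\rho_0+\frac1\eta\sum_{k=0}^{T-2}\Psi(2\eta H\delta_k).
$$

*Proof.* Fix the realized sequence $(\pi_k,Q_k,e_k)$. The expectations below refer only to auxiliary trajectories, so no independence of the errors is needed.

For each $k$, consider paths $x_j=(s_j,a_j)$, $0\le j\le k$, with $s_0=s$ and transitions drawn from $P$. Under $\mathbb P_k$, the action $a_j$ is drawn from $\pi_{k+1-j}$. Under $\mathbb P_k'$, it is drawn from $\pi_{k-j}$. Set

$$
R_k=\sum_{j<k}\gamma^jr(x_j)+\gamma^kQ_0(x_k),\qquad
Z_k=\sum_{j<k}\gamma^je_{k-1-j}(x_j).
$$

For $j<k$, the critic recursion reads

$$
Q_{k-j}(x_j)=r(x_j)+e_{k-1-j}(x_j)+\gamma(PV_{k-1-j})(x_j).
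$$

Unroll it in two ways, once with $V_l=\langle\pi_{l+1},Q_l\rangle$ and once with $V_l=\langle\pi_l,Q_l\rangle+\mu_l$. This gives

$$
\mathbb E_k[R_k+Z_k]=V_k(s)=\mathbb E_k'[R_k+Z_k]+\sum_{j=0}^k\gamma^j\,\mathbb E_k'\mu_{k-j}(s_j).
$$

Let $d_j=\mathbb E_k'\big[D_{\rm KL}(\pi_{k-j}\|\pi_{k+1-j})(s_j)\big]$. Insert (7) and discard the nonnegative terms $\kappa_{k-j}(s_j)$ with $j\ge1$:

$$
\kappa_k(s)+\frac1\eta\sum_{j=0}^k\gamma^jd_j\le(\mathbb E_k-\mathbb E_k')R_k+(\mathbb E_k-\mathbb E_k')Z_k.\tag{10}
$$

*The error term.* By the chain rule, the divergence of $\mathbb P'_k$ from $\mathbb P_k$ on the prefix $(x_0,\dots,x_j)$ is $d_0+\dots+d_j$. Apply Lemma 5 to this prefix with $\lambda=\eta H$ and $\phi=e_{k-1-j}(x_j)$. Multiplying by $\gamma^j$ and summing gives

$$
\begin{aligned}
(\mathbb E_k-\mathbb E_k')Z_k
&\le\frac1{\eta H}\sum_{j<k}\gamma^j\Big[\sum_{i\le j}d_i+\Psi(2\eta H\delta_{k-1-j})\Big]\\
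&\le\frac1\eta\sum_{i=0}^k\gamma^id_i+\frac1{\eta H}\sum_{j<k}\gamma^j\Psi(2\eta H\delta_{k-1-j}),
\end{aligned}
$$

because $\sum_{j\ge i}\gamma^j=H\gamma^i$. The divergence sum cancels the one in (10).

*The reward term.* Put $J_k=\mathbb E_kR_k$ and $J_{-1}=\langle\pi_0,Q_0\rangle(s)$. All of these numbers lie in $[-B,B]$, and $\mathbb E_0'R_0=J_{-1}$. For $k\ge1$, under $\mathbb P_k'$ the prefix $(x_0,\dots,x_{k-1})$ has law $\mathbb P_{k-1}$, and $a_k$ is drawn from $\pi_0$. Hence

$$
\mathbb E_k'R_k=J_{k-1}+\gamma^{k-1}\,\mathbb E_{k-1}\big[(\mathcal F^{\pi_0}Q_0-Q_0)(x_{k-1})\big]\ge J_{k-1}-\gamma^{k-1}\rho_0 .
$$

Combining the two estimates with (10) gives

$$
\kappa_k(s)\le J_k-J_{k-1}+\mathbf 1\{k\ge1\}\gamma^{k-1}\rho_0+\frac1{\eta H}\sum_{j<k}\gamma^j\Psi(2\eta H\delta_{k-1-j}).
$$

Sum over $k<T$. The differences $J_k-J_{k-1}$ add up to at most $2B$, and each geometric series is at most $H$. ∎

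Lemmas 6 and 7 prove Theorem 2. If all $\delta_k\le\delta$, induction on (2) shows that $B=\max\{\|Q_0\|,H(R_{\max}+\delta)\}$ is admissible for every $T$. Since $\Psi$ is nondecreasing, letting $T\to\infty$ in (4) proves the upper bound in Theorem 3.

## Appendix B. The matching construction

Fix integers $\ell,N\ge1$ and $M\ge2$, a fraction $f\in(0,1)$ with $fM$ an integer, and $\varepsilon\in(0,1)$. Put

$$
\Delta=(1-\gamma^\ell)H\delta,\qquad u=2\eta\Delta,\qquad w=(2f-1)\Delta,
$$

$$
q=\frac{e^u-e^{u(1-f)}}{e^u-1},\qquad G=2\Delta(q-f).
$$

Then $|w|<\Delta$ and $|G|\le2\Delta$. Every state has $M+1$ actions. Where we describe fewer, the remaining actions are copies, with the same transitions, rewards, initial values and errors.

### B.1 Exits with prescribed critic values

An *exit* is an action that leads deterministically through $\ell-1$ private states to an absorbing state, with all rewards zero. Let $x^0$ be the exit pair, and let $x^j$ be a pair at the $j$th subsequent state, so that $x^\ell$ is absorbing.

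Given any sequence $y_k\in[-\Delta,\Delta]$, set

$$
Q_k(x^j)=\frac{1-\gamma^{\ell-j}}{1-\gamma^\ell}\,y_{k+j}\qquad(k\ge0,\ 0\le j\le\ell).
$$

These values satisfy (2) with zero error at $x^\ell$. For $j<\ell$, the error is

$$
e_k(x^j)=Q_{k+1}(x^j)-\gamma Q_k(x^{j+1})=\frac{1-\gamma}{1-\gamma^\ell}\,y_{k+1+j}\in[-\delta,\delta].
$$

We may therefore prescribe the critic values $Q_k(x^0)=y_k$ of each exit freely within $[-\Delta,\Delta]$. The dynamics below are deterministic, so the whole sequence can be fixed in advance. Accumulating errors along a chain is also the device behind the value iteration example in [4].

### B.2 The MDP

There are *gates* $g_1,\dots,g_{N+1}$, each with $M$ exits and one action *go*. Go leads from $g_i$ to $g_{i+1}$, and from $g_{N+1}$ to itself.

The *root* $g_0$ has one go action, leading to $g_1$, and $M$ copies of an action *stop*. Stop leads to an absorbing state at which all actions are stop. An *entry* state leads to the root, with zero reward, initial value and error.

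The remaining data are as follows.

| Action | Reward | Error in every round | $Q_0$ |
|---|---|---|---|
| go | $r_{\rm go}=(1-\gamma)w-\delta-\gamma(1-\varepsilon)G$ | $+\delta$ | $w$ |
| stop | $r_{\rm stop}=(1-\gamma)(w-\varepsilon\delta)+\delta$ | $-\delta$ | $w-\varepsilon\delta$ |

We have $|r_{\rm go}|\le2\delta+2\gamma H\delta=2H\delta$ and $|r_{\rm stop}|\le2\delta$. The critic value of stop stays equal to $w-\varepsilon\delta$. Rewards, errors and initial values are bounded, so all critic values are bounded by a constant $K$ that does not depend on the prescribed exit values.

At each gate, $\pi_0$ gives go probability $\varepsilon$. It divides the rest among the exits in proportion to

$$
1,\ e^{u/M},\ \dots,\ e^{u(M-1)/M}.\tag{11}
$$

At all other states $\pi_0$ is uniform.

### B.3 Two controls at a gate

In each round we use one of two controls at each gate.

*Holding at level $y\in[-\Delta,\Delta]$* gives all exits the value $y$. This preserves their proportions and changes the log-odds of go by $\eta(Q_k(g_i,\mathrm{go})-y)$.

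*Rotating* gives the value $\Delta$ to the $fM$ least likely exits and $-\Delta$ to the others. The PMD multiplication turns the weights (11) into

$$
e^{-\eta\Delta}e^{ua/M},\qquad a=fM,\dots,fM+M-1 .
$$

This is the list (11) multiplied by $e^{-\eta\Delta+uf}=e^{\eta w}$. The exits therefore keep the proportions (11), up to a permutation. The exits that received $\Delta$ are now the $fM$ most likely ones. By the geometric sum formula, their share of the exit probability is $q$.

Call a gate $g$ *steady* in round $k$ if it rotates, $\pi_k(\mathrm{go}\mid g)=\varepsilon$, and $Q_k(g,\mathrm{go})=w$. The weight of go and the total weight of the exits are then both multiplied by $e^{\eta w}$. Hence $\pi_{k+1}(\mathrm{go}\mid g)=\varepsilon$, and

$$
V_k(g)=\varepsilon w+(1-\varepsilon)(2q-1)\Delta=w+(1-\varepsilon)G .
$$

Every go action leading to $g$ consequently has next critic value

$$
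r_{\rm go}+\delta+\gamma V_k(g)=w.\tag{12}
$$

Thus a steady gate remains steady as long as it keeps rotating and its successor is steady. We rotate all gates in round $0$, which makes them all steady. We always rotate $g_{N+1}$, so it is steady forever.

### B.4 The error schedule

Repeat the following three phases indefinitely.

**Wait.** Keep all gates steady. By (12), the log-odds of go at the root rise by $\eta\varepsilon\delta$ per round. The length of this phase is chosen below.

**Lock.** Choose times $t_1<\dots<t_{N+1}=T$. For $1\le i\le N$, rotate $g_i$ before round $t_i$ and hold it at $-\Delta$ from then on.

Downward induction on $i$, using (12), shows that $g_i$ is steady before round $t_i$ and that $Q_k(g_i,\mathrm{go})=w$ for $t_i\le k<t_{i+1}$. In each of these rounds the log-odds of go at $g_i$ rise by $\eta(w+\Delta)=uf>0$. In each later round they fall by at most $2\eta K$. At time $T$ they are therefore at least

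$$
\log\frac\varepsilon{1-\varepsilon}+uf\,(t_{i+1}-t_i)-2\eta K\,(T-t_{i+1}).
$$

Choose the gaps $t_{i+1}-t_i$ in the order $i=N,\dots,1$, each large enough that

$$
\pi_T(\mathrm{go}\mid g_i)\ge1-\frac{\varepsilon}{N+1}.\tag{13}
$$

This fixes the duration $T-t_1$, independently of the length of the wait. During the lock phase, the log-odds of go at the root fall by at most $2\eta K(T-t_1)$. A sufficiently long wait therefore makes (13) hold for $i=0$ as well.

**Repair.** Treat the gates in the order $i=N,\dots,1$, holding the untreated ones at $-\Delta$. Once $g_{i+1}$ is steady, go at $g_i$ has critic value $w$ from the next round on. Holding at level $y$ then changes its log-odds by $\eta(w-y)$. Since $|w|<\Delta$, the available changes form an interval with zero in its interior. Finitely many rounds therefore return the probability of go to exactly $\varepsilon$. Resume rotation, which makes $g_i$ steady.

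At the end of the repair all gates are steady, and the cycle starts again. We obtain a single error sequence, bounded by $\delta$, for which (13) holds at $g_0,\dots,g_N$ simultaneously for infinitely many $T$.

### B.5 The loss

Take such a $T$. From the root, the stationary policy $\pi_T$ chooses go in each of its first $N+1$ steps with probability at least $1-\varepsilon$. Any two rewards differ by at most $4H\delta$, so

$$
V^{\pi_T}(g_0)\le Hr_{\rm go}+4H^2\delta(\varepsilon+\gamma^{N+1}).
$$

Also $V^\star(g_0)\ge Hr_{\rm stop}$. Evaluating the loss at the entry state gives

$$
\limsup_{T\to\infty}\|Q^\star-Q^{\pi_T}\|\ge\gamma\Big[2H\delta-\varepsilon\delta+\gamma H(1-\varepsilon)G-4H^2\delta(\varepsilon+\gamma^{N+1})\Big].
$$

Letting $N\to\infty$ and $\varepsilon\to0$ shows that the supremum in (5) is at least $2\gamma H\delta+\gamma^2HG$. This holds for every $\ell$ and every rational $f\in(0,1)$.

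Now $\eta G=u(q-f)$ is continuous in $f$. Let $f$ tend to the point of $(0,1)$ where $e^{u(1-f)}=(e^u-1)/u$. At that point,

$$
u(q-f)=\Big(\frac{ue^u}{e^u-1}-1\Big)-\Big(u-\log\frac{e^u-1}u\Big)=\Psi(u).
$$

Finally let $\ell\to\infty$, so that $u\to2\eta H\delta$. All the MDPs used are deterministic and satisfy $|r|\le2H\delta$. This completes the proof of Theorem 3. ∎

## Appendix C. Exact routing and sampling bounds

### C.1 The transcript

Add unreachable absorbing states with zero reward until there are $2^n$ states, where $n=\lceil\log_2S\rceil$. Encode an address $x=(s,a)$ by one-hot vectors for $a$ and for each of the $n$ bits $s_b$ of $s$. Let $\mathbf 1_a\in\mathbb R^A$ denote the one-hot vector of $a$.

For the tables generated by (3), define

$$
U_0=0,\quad U_{k+1}=Q_{k+1}+\tfrac12U_k,\qquad
\xi_k=\Big(\log\pi_0,\ \sum_{l\le k}Q_l,\ Q_k,\ U_k\Big),\quad \xi_{-1}=0 .
$$

The transcript begins with two *sink* tokens. They are followed by one *action* token for each $a\ge2$, carrying $\mathbf 1_a-\mathbf 1_1$ and $\eta(\mathbf 1_a-\mathbf 1_1)$. Round $k$ appends, in order:

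1. A *memory* token for each $x=(s,a)$. It carries $x$ and a field of $A$ slots. Slot $a$ holds $\xi_k(x)-\frac12\xi_{k-1}(x)\in\mathbb R^4$, and the other slots are zero.
2. An *actor query* for each state $s$, carrying $s$.
3. A *transition* token for each packet tuple, carrying $x,r(x),x'$ and $\log m_k$. Its address is $x$.
4. A *critic query* for each pair $x$, carrying $x$.

For $k\ge1$, the memory content is copied from the previous round's critic outputs. Section C.3 verifies inductively that it has the stated value.

Token $j$ also carries its round number $k_j$, taken as zero for the initial tokens, and three counters. For each class $C$ among action, memory and transition tokens, $\nu^C_j$ counts the non-sink tokens outside $C$ at positions up to $j$.

Each role, including each of the two sinks, has its own input coordinates, one of which is the constant $1$. Any score that is bilinear in the fields for each pair of roles is then a single bilinear form in the two tokens, so one head can compute it. Attention outputs are written to separate scratch coordinates. The total width is $O(A+n)$.

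### C.2 An exact read

**Lemma 8.** *Let $C$ be the memory or the transition class. Let $i\notin C$ be a token of round $k$ that follows all round-$k$ tokens of $C$ and carries an address $x=(s,a)$. Let the attention values be arbitrary, except that the first sink has value zero. Write $\bar v_l(x)$ for the mean value of the round-$l$ tokens of $C$ with address $x$. Then $n+3$ fixed heads return exactly*

$$
\sum_{l=0}^k2^{l-k}\,\bar v_l(x)
$$

*at token $i$. At roles that carry only a state $s$, the same heads can return the average of this expression over $a$.*

*Proof.* For $p\in(0,1)$, define the stochastic kernel

$$
K_p(x,\tilde x)=\Big((1-p)\mathbf 1\{a=\tilde a\}+\frac pA\Big)\prod_{b=1}^n\Big((1-p)\mathbf 1\{s_b=\tilde s_b\}+\frac p2\Big).
$$

Let $\omega_j=1$ for memory tokens and $\omega_j=1/m_{k_j}$ for transition tokens. Give each visible token $j$ the logarithm of the following weight as its score.

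| Token $j$ | Weight |
|---|---|
| in $C$, with address $x_j$ | $(1-p)\,2^{k_j-k-1}\,\omega_j\,K_p(x,x_j)$ |
| first sink | $(1-p)\,2^{-k-1}$ |
| outside $C$, not a sink | $p\,2^{\nu^C_j-\nu^C_i-1}$ |
| second sink | $p\,2^{-\nu^C_i}$ |

For fixed $p$, each score is a linear combination of one-hot inner products, counters, $\log m_{k_j}$ and a constant. It is therefore bilinear for each pair of roles.

The weights in the first two rows sum to $1-p$. The counters in the third row run through $1,\dots,\nu_i^C$, so the last two rows sum to $p$. The softmax denominator is thus one, and the head's output is a polynomial in $p$ of degree at most $n+2$. Its value at $p=0$ is $\frac12\sum_l2^{l-k}\bar v_l(x)$.

Use heads at distinct points $p_1,\dots,p_{n+3}\in(0,1)$, and scale head $h$ by $2\prod_{h'\ne h}p_{h'}/(p_{h'}-p_h)$. Lagrange interpolation gives the first claim. For the second, replace the action factor of $K_p$ by $1/A$ at the relevant query roles. ∎

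### C.3 Proof of Theorem 1

Assume that the memory contents are correct through round $k$.

**First block.** Apply Lemma 8 to the memory class, with the slotted field as the value. The read telescopes:

$$
\sum_{l\le k}2^{l-k}\big(\xi_l-\tfrac12\xi_{l-1}\big)=\xi_k .
$$

An actor query obtains the row $(\xi_k(s,a))_a/A$. A transition token reads at $x'$, and a critic query reads at $x$. Summing the slots, which is a linear operation, gives them $\xi_k(x')$ and $\xi_k(x)$ respectively. By causality, a transition token of an earlier round $l$ still holds $\xi_l(x')$. The first sink attends only to itself, so its scratch coordinates are zero.

**Second block, critic.** Apply Lemma 8 to the transition class. Take as the value the reward field plus $\gamma$ times the retrieved $Q$ coordinate. This is zero at the first sink, and $\bar v_l(x)=Q_{l+1}(x)$ by (3). The critic query receives

$$
\sum_{l\le k}2^{l-k}Q_{l+1}(x)=U_{k+1}(x).
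$$

Both $Q_{k+1}(x)=U_{k+1}(x)-\frac12U_k(x)$ and $\xi_{k+1}(x)-\frac12\xi_k(x)$ are fixed linear functions of $\xi_k(x)$ and $U_{k+1}(x)$. The readout outputs them, which closes the induction.

**Second block, actor.** Iterating (1) gives $\pi_{k+1}(\cdot\mid s)=\operatorname{softmax}(z)$, where

$$
z_a=\log\pi_0(a\mid s)+\eta\sum_{l\le k}Q_l(s,a).
$$

One further head gives action token $a$ the score $z_a-z_1$. This is bilinear in the query's retrieved row and the action token's two fields.

Let $\nu$ be the counter for the action class. Give each sink the score $-(\nu_i+1)\log2$, and give every other non-action token $j$ the score $(\nu_j-\nu_i-1)\log2$. The exponentials of these scores sum to one. Action token $a$ therefore receives attention

$$
\frac{e^{z_a-z_1}}{1+\sum_{a'\ge2}e^{z_{a'}-z_1}}=\pi_{k+1}(a\mid s).
$$

Use the value $\mathbf 1_a-\mathbf 1_1$ on action tokens and zero elsewhere. Adding $\mathbf 1_1$ in the readout yields $\pi_{k+1}(\cdot\mid s)$.

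The two blocks have $n+3$ and $n+4$ heads, and their weights depend only on $n$, $A$ and $\gamma$. ∎

### C.4 Proof of Corollary 4

By Theorem 1, the decoder follows (2), and $e_k$ is the sampling error of (3). By induction, all targets and critic values lie in $[-B,B]$. Given the past, the $m_k$ targets at $x$ are independent with mean $(\mathcal F^{\pi_{k+1}}Q_k)(x)$. Hoeffding's lemma gives

$$
\mathbb E\big[\exp(\lambda e_k(x))\mid\text{past}\big]\le\exp\big(\lambda^2B^2/(2m_k)\big)\qquad(\lambda\in\mathbb R).
$$

By iterated conditioning and the Chernoff bound, for each $x$ and $T\ge2$, each of the inequalities

$$
|e_{T-2}(x)|\le B\sqrt{2\Lambda_T/m_{T-2}},\qquad
\Big|\sum_{k=0}^{T-2}e_k(x)\Big|\le B\sqrt{2\Lambda_T\sigma_T}
$$

fails with probability at most $2e^{-\Lambda_T}$. The total failure probability is at most $\sum_{T\ge2}\alpha/(T(T+1))\le\alpha$.

On the complementary event, $\Psi(u)\le u^2/8$ and the monotonicity of $\Lambda_T$ give

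$$
\frac1\eta\sum_{k=0}^{T-2}\Psi(2\eta H\delta_k)\le\frac{\eta H^2}2\sum_{k=0}^{T-2}\delta_k^2\le\eta H^2B^2\Lambda_T\sigma_T .
$$

Substituting into (4) proves the corollary. ∎
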